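# Manifold Reconstruction of Arbitrary Order from Scattered Data via Attraction and Repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Manifold Locally Optimal Projection (MLOP) represents a manifold by points that are attracted to the data and repel one another. Its known approximation order is $O(h^2)$, where $h$ is the fill-distance of the data. In this paper we determine, up to logarithmic factors, the best order that a cost of this kind can have. For each $k\ge2$ we construct a cost from a monotone attraction, a monotone repulsion and a fixed charge per point. Suppose that the data have bounded density and lie within $h^k$ of a closed $C^k$ manifold, with $h$ small. Then every point-set whose cost cannot be lowered by inserting or deleting one point is at Hausdorff distance at most $h^k\log^C(1/h)$ from the manifold. This covers all global minimizers, and the constants do not depend on the ambient dimension. No method can improve the power $h^k$. Our repulsion has range $h$ times a power of $\log(1/h)$, and we show that this is nearly the shortest possible. With a nonnegative repulsion of range $h/50$, no continuous, locally supported attraction can guarantee Hausdorff error $h/100$, even on a sphere. We make no claim about gradient descent.

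**keywords:** Manifold reconstruction, Locally Optimal Projection, Approximation order, Attraction–repulsion energy, High dimensions

## 1 Introduction

Let $\mathcal M$ be a $d$-dimensional manifold in $\mathbb R^n$, known only through scattered points $P=\{p_j\}_{j=1}^J$ with fill-distance $h$. Accurate reconstruction methods usually estimate a tangent space and fit a polynomial over it. The Locally Optimal Projection (LOP) of Lipman, Cohen-Or, Levin and Tal-Ezer [8] does neither. It places a second point-set $Q$ in equilibrium between an attraction to $P$ and a repulsion within $Q$, so that only pairwise distances are used. Faigenbaum-Golovin and Levin [4] extended the method to high dimension under the name MLOP. They obtained the bound $O(h^2)$ for the distance from the points of $Q$ to $\mathcal M$, and noted that $Q$ may be larger than $P$.

Second order looks like the natural limit of this approach. The LOP attraction is a mean shift step [13], and a local average with positive weights is displaced in the direction of the mean curvature; see [7] for a recent analysis under Gaussian noise. Later variants of LOP, such as [6, 13], improve the distribution of the points and the choice of kernel. To our knowledge, arbitrary order has not been established for any of them. Polynomial fitting, in contrast, reaches order $k$ on $C^k$ manifolds [1, 12].

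In this paper we ask how far the order can be raised if the cost must remain a sum of pair interactions. The distance from $Q$ to $\mathcal M$ alone is not a suitable measure, since it vanishes for any subset of noise-free data. We therefore use the Hausdorff distance $d_H(Q,\mathcal M)$, which also requires $Q$ to fill the gaps between the samples. The answer depends on the range of the repulsion, which in [4] is tied to the spacing of $Q$. Table 1 compares our results with earlier ones.

*Table 1: Approximation orders. Our results assume small $h$ and data of bounded density on a closed manifold.*

| Source | Mechanism | Error | Measured by |
|---|---|---|---|
| LOP [8], MLOP [4] | Pair interactions | $O(h^2)$ | Distance to $\mathcal M$ |
| Aamari, Levrard [1]; Sober, Levin [12] | Local polynomials | $O(h^k)$ | Hausdorff distance |
| Theorem 4.1 | Pair interactions of range $h\log^C(1/h)$, and a charge per point | $h^k\log^C(1/h)$ | Hausdorff distance |
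| Theorem 4.4 | Any continuous local attraction, nonnegative repulsion of range $h/50$ | Above $h/100$ in the worst case | Hausdorff distance |

The rate $h^k$ is not new. What is new is that monotone attraction and repulsion attain it up to logarithms, with no tangent spaces, polynomials or sign-changing kernels in the method.

The main term of our cost uses the same Gaussian for attraction and for repulsion. Such balanced energies are known from electrostatic halftoning [5, 11] and from quantization in maximum mean discrepancy [2, 3]. There the goal is to approximate a given measure. Here the given measure is the finite sample, and the minimizer must spread over the unknown manifold instead of returning to the sample. We also use the principle that low moments of a sample detect polynomial equations of its support, as in Pauwels, Putinar and Lasserre [9]. The difficulty is to obtain a bound at every point of $Q$, and at every point of $\mathcal M$, for a manifold that is only $C^k$.

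## 2 High-Dimensional Reconstruction by Pair Interactions

Fix integers $d\ge1$, $k\ge2$ and numbers $\tau,L,\rho>0$. We write $B(x,r)$ for the closed ball.

**Definition 1.** A compact $d$-dimensional manifold $\mathcal M\subset\mathbb R^n$ without boundary is *admissible* if its volume is at most $L$ and the following holds at every $x\in\mathcal M$. There is a $C^k$ map $f$ from the ball $|s|\le\tau$ of $T_x\mathcal M$ into $(T_x\mathcal M)^\perp$ with
$$f(0)=0,\qquad Df(0)=0,\qquad \|D^jf\|\le L\quad(2\le j\le k),$$
whose graph $\{x+s+f(s)\}$ lies in $\mathcal M$ and contains $\mathcal M\cap B(x,\tau)$.

**Definition 2** (after [4]). The set $P$ is an *$h$-$\rho$ set* for $\mathcal M$ if:

1. Every $p_j$ is within $h^k$ of $\mathcal M$, and every point of $\mathcal M$ is within $h$ of $P$.
2. $\#(P\cap B(x,th))\le\rho t^d$ for all $x\in\mathcal M$ and $t\ge1$.

For a finite point-set $Q=\{q_i\}_{i=1}^I\subset\mathbb R^n$, with repetitions allowed, consider
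$$G(Q)=\sum_{i,j}\varphi(|q_i-p_j|)+\sum_i\lambda_i\sum_{i'\ne i}\psi(|q_i-q_{i'}|)+\varepsilon_0I.\tag{1}$$
The MLOP cost has this form, with $I$ prescribed and $\varepsilon_0=0$.

Our choice depends on a large exponent $A=A(d,k)$, which is fixed in the proof of Theorem 4.1. Put
$$\Lambda=\log\frac1h,\quad \delta=\Lambda^{-A},\quad b=\frac h\delta,\quad a=\frac{b^{k-1}}\delta,\quad \kappa=\frac{a^4}{\delta^2},\quad \eta=\frac a{\delta^3}.$$
With the truncated Gaussian $\theta(t)=(2\pi)^{-d/2}(e^{-t^2/2}-e^{-\Lambda^2/2})_+$, we take
$$\begin{aligned}\varphi(r)&=-\delta^d\,\theta(r/b)-\kappa\,\theta(r/h),\\ \psi(r)&=\kappa\eta^d\,\theta(r/b)+\kappa^2\,\theta\big(r/(b\eta)\big),\qquad \lambda_i=\tfrac12,\qquad\varepsilon_0=a^2.\end{aligned}\tag{2}$$
Thus $\varphi$ is nondecreasing, $\psi$ is nonincreasing, and both vanish beyond $b\Lambda=h\Lambda^{A+1}$.

The parts of this cost have separate roles.

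1. **The two terms of width $b$** force $Q$ to reproduce the local moments of $P$. This removes the curvature bias.
2. **The charge $\varepsilon_0$** leaves the attraction slightly stronger than the repulsion. The excess creates a shallow well in the normal directions, which keeps each individual point near $\mathcal M$.
3. **The two narrow terms** play the part of the MLOP cost, with support sizes $h$ and $b\eta$. They spread $Q$ along $\mathcal M$.

**Definition 3.** A point-set $Q$ is *stable* if neither inserting one point of $\mathbb R^n$ nor deleting one point of $Q$ lowers $G$ by more than $\delta\kappa$.

Every global minimizer is stable. Stable sets are also produced by the following procedure.

> **Algorithm 1.** Start from $Q=\emptyset$. While some insertion or deletion lowers $G$ by more than $\delta\kappa$, perform it.

**Remark 2.1.** As in [4], the intrinsic dimension need not be given. Under Definitions 1 and 2, $J$ is comparable to $h^{-d}$, so for small $h$ the integer nearest to $\log J/\log(1/h)$ is $d$. The smoothness $k$ is an input.

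## 3 Technical Details

In this section $\mathcal M$ is admissible, $P$ is an $h$-$\rho$ set, and $G$ is given by (2).

### 3.1 Scaling and Local Geometry

We divide all lengths by $b$. The fill-distance is then at most $\delta$, and the data lie within $\delta a$ of $\mathcal M$.

Constants $c,C>0$ may depend on $d,k,\tau,L,\rho$, and $h$ is small in terms of these and $A$. Nothing depends on $n$. We write $X\preceq Y$, or $X=\widetilde O(Y)$ for a bound on $|X|$, when $X\le\Lambda^CY$ with an exponent that depends only on $d$ and $k$. In particular **this exponent does not depend on $A$**, so $\widetilde O(\delta)$ tends to zero once $A$ is large.

The numbers $b,a,\kappa,\eta$ lie between $h^C$ and $h^{1/2}$. A quantity is *negligible* if it is $O(h^p)$ for every $p$. An example is $h^{-C}e^{-c\Lambda^2}$.

Let $\mu$ put mass $\delta^d$ at each $p_j$, and let $\nu$ put mass $\kappa\eta^d$ at each $q_i$. Define
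$$K_r(y)=(2\pi r^2)^{-d/2}e^{-|y|^2/2r^2},\qquad m=\nu-\mu,$$
$$\Phi=K_1*m,\qquad D_P=K_\delta*\mu,\qquad D_Q=K_\eta*\nu.$$
Definition 2 gives $\mu(B(y,t))\le Ct^d$ for all $y\in\mathbb R^n$ and $t\ge\delta$. Hence
$$K_1*\mu\le C,\quad D_P\le C,\quad|\nabla D_P|\le C/\delta\ \text{ on }\mathbb R^n,\qquad D_P\ge c\ \text{ on }\mathcal M.\tag{3}$$

When working near $x\in\mathcal M$, we take $x$ as the origin and split $z=(z',z'')$ into tangential and normal parts. Let $g$ be the Taylor polynomial of degree $k-1$ of the rescaled graph map $f$. Its coefficients are $O(b)$, and
$$|f(s)|\le Cb|s|^2,\qquad\|Df(s)\|\le Cb|s|,\qquad|f(s)-g(s)|\le C\delta a|s|^k.$$
Put $R=\Lambda^4$. It follows that
$$|z''-g(z')|\preceq\delta a,\qquad|z''|\preceq b\qquad\text{for }z\in P\cap B(x,3R).\tag{4}$$

Integrals over $\mathcal M$ are taken with respect to volume. For $\eta\le r\le\delta$ and any $y\in\mathbb R^n$,
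$$1-\delta-\frac{\operatorname{dist}(y,\mathcal M)^2}{r^2}\le\int_{\mathcal M}K_r(y-z)\,dz\le1+\delta.\tag{5}$$
Indeed, the part $|z-y|>r\Lambda$ is negligible. On the rest, use the graph over the point of $\mathcal M$ nearest to $y$. Its Jacobian is $1+O(b^2)$, and
$$|s|^2\le|y-z|^2\le|s|^2+2\operatorname{dist}(y,\mathcal M)^2+2|f(s)|^2.$$

Finally, we localize with the weight
$$\chi(z)=\chi_x(z)=e^{-|z'|^2/\Lambda^6}\,\mathbf 1_{|z|\le R}.$$
Let $\mathcal M_\Lambda$ be the closed $\Lambda$-neighborhood of $\mathcal M$. Points of $\mathcal M_\Lambda\cap B(x,R)$ have $|z''|\le\Lambda+1$. So $\chi$ is negligible on $\mathcal M_\Lambda\setminus B(x,R/2)$. Consequently $\chi$ and $\sqrt\chi$ are $1$-Lipschitz on $\mathcal M_\Lambda$, up to a negligible additive error.

### 3.2 The Equilibrium Inequalities

Put $\varepsilon=a^2-3\delta\kappa\in[a^2/2,a^2]$ and
$$V=(\Phi+\varepsilon)/\kappa.$$

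**Lemma 3.1.** *Suppose that no deletion lowers $G(Q)$ by more than $\delta\kappa$. Then $Q\subset\mathcal M_\Lambda$, $I\le h^{-C}$, and every ball of radius $3$ has $\nu$-mass at most $C$. If $Q$ is stable, then also*
$$V\ge D_P-D_Q-5\delta\ \text{ on }\mathbb R^n,\qquad V\le D_P-D_Q\ \text{ on }Q.\tag{6}$$

*Proof.* The condition on deleting $q_i$ implies
$$\kappa\eta^d\sum_{i'\ne i}\theta(|q_i-q_{i'}|)+a^2/2\le K_1*\mu(q_i)+\kappa D_P(q_i).$$
The right side is at most $C$, which bounds the mass of a ball of radius $3$. It is also at most $h^{-C}e^{-\operatorname{dist}(q_i,P)^2/2}$, so $\operatorname{dist}(q_i,P)\le C\sqrt\Lambda$. Two points within $C\sqrt\Lambda$ of the same $p_j$ have $\theta(|q_i-q_{i'}|)\ge h^{C'}$. The same inequality therefore bounds the number of such points, and hence $I$, by a power of $1/h$.

The truncation in $\theta$ now has a negligible effect. Up to that effect, inserting $y$ changes $G$ by
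$$\Xi(y)=\Phi(y)+\kappa\big(D_Q(y)-D_P(y)\big)+a^2,$$
and deleting $q_i$ changes it by $\psi(0)-\Xi(q_i)$. Since $0\le\psi(0)\le\delta\kappa$, stability gives $\Xi\ge-2\delta\kappa$ everywhere and $\Xi\le3\delta\kappa$ on $Q$. This is (6). ∎

From now on $Q$ is stable. The points of $B(x,2R)$ within distance $2$ of $\mathcal M$ are covered by $\widetilde O(1)$ balls of radius $3$, so they have $\nu$-mass $\widetilde O(1)$. Points of $Q$ farther from $\mathcal M$ contribute negligibly to the next two integrals. By (3) and (5),
$$\int\chi D_P\,d\nu\preceq1,\qquad\int_{\mathcal M\cap B(x,R)}D_Q(y+z)\,dy\preceq1\quad(|z|\le a).\tag{7}$$

### 3.3 Local Estimates for the Gaussian Potential

We use the following standard consequence of the two-constants theorem [10].

**Lemma 3.2.** *Let $F$ be holomorphic near the closed unit polydisc of $\mathbb C^j$, with values in a Hilbert space. Suppose that $\|F\|\le S$ on $[-1,1]^j$ and $\|F\|\le h^{-C}S$ on the polydisc. Then, on the polydisc of radius $1/(2\Lambda)$, the derivatives of order $l$ are bounded by $C_{j,l}\Lambda^lS$.*

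*Proof.* Let $j=1$. The function $\log\|F\|$ is subharmonic. In the upper or lower half-disc, the harmonic measure of the arc at $\zeta$ is $O(|\zeta|)$. Hence $\|F(\zeta)\|\le Se^{C'\Lambda|\zeta|}\le C''S$ for $|\zeta|\le1/\Lambda$. For general $j$, apply this to one variable at a time. Cauchy's estimates finish the proof. ∎

Positive definiteness gives $\int\Phi\,dm\ge0$. The next lemma is a localized version, in the spirit of Agmon's weighted estimates.

**Lemma 3.3.** *Let $x\in\mathcal M$ and $y\in x+(T_x\mathcal M)^\perp$, with $|y-x|\le2\Lambda$. Then*
$$\Phi(y)^2\le C\Big(\int\chi_x\Phi\,dm+\kappa^2\Big).$$

*Proof.* Restricting $m$ to $B(x,R)$ changes both $\Phi(y)$ and the integral negligibly, so we make this restriction. On the support of $m$ we then have $\chi(z)=\omega(z')^2$, where $\omega(s)=e^{-|s|^2/2\Lambda^6}$.

Since the Gaussian is positive definite, there are unit vectors $Z(v)$ in a Hilbert space with $\langle Z(v),Z(\tilde v)\rangle=e^{-|v-\tilde v|^2/2}$ for normal vectors $v,\tilde v$. Put $\Gamma(s)=\pi^{-d/2}e^{-s\cdot s}$ and
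$$u(s)=\int\Gamma(s-z')Z(z'')\,dm(z),\qquad s\in\mathbb C^d.$$
Define $u_\chi$ in the same way from $\chi m$. As $\Gamma*\Gamma=K_1$ on $\mathbb R^d$,
$$\int\chi\Phi\,dm=\int_{\mathbb R^d}\langle u_\chi,u\rangle\,ds,\qquad\Phi(y)=\int_{\mathbb R^d}\Gamma(s)\langle u(s),Z(y'')\rangle\,ds.$$
Let $N_0=\|\omega u\|_{L^2(\mathbb R^d)}$. The second identity gives $|\Phi(y)|\le CN_0$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and put $\zeta=-s/\Lambda^6+i\xi/(\sqrt2\Lambda^3)$. Then
$$\omega(z')^2=\omega(s)^2\,\mathbb E\,e^{2\zeta\cdot(z'-s)},\qquad\Gamma(s-z')e^{2\zeta\cdot(z'-s)}=e^{\zeta\cdot\zeta}\,\Gamma(s+\zeta-z').$$
Therefore
$$u_\chi(s)=\omega(s)^2\,\mathbb E\big[e^{\zeta\cdot\zeta}u(s+\zeta)\big].\tag{8}$$
The region $|s|>2R$ contributes negligibly to $\int\langle u_\chi,u\rangle$ and to $N_0^2$. For $|s|\le2R$, the expression inside the expectation in (8) is bounded by $h^{-C}$. Thus the event $|\xi|>\Lambda$ is negligible as well.

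For $(t,v)\in\mathbb C\times\mathbb C^d$, let $F(t,v)\in L^2(|s|\le2R)$ be the function
$$s\mapsto\omega(s)\,e^{\zeta\cdot\zeta}u(s+\zeta),\qquad\text{where now }\zeta=ts/R+v.$$
It is holomorphic in $(t,v)$, and its norm is at most $h^{-C}$ on the unit polydisc. For real $(t,v)$ in the unit cube, $\omega(s)\le C\omega(s+\zeta)$, and the map $s\mapsto s+\zeta$ has Jacobian at least $1/2$. So $\|F(t,v)\|\le CN_0$ there.

Formula (8) involves only $t=-\Lambda^{-2}$ and, when $|\xi|\le\Lambda$, vectors $|v|\le\Lambda^{-2}$. For these, Lemma 3.2 with $S=C(N_0+\kappa)$ gives
$$\|F(t,v)-F(0,0)\|\le C(N_0+\kappa)/\Lambda.$$
Up to a negligible error, $\int\chi\Phi\,dm$ equals $\mathbb E\langle F(t,v),F(0,0)\rangle$. Hence $\int\chi\Phi\,dm\ge(N_0^2-\kappa^2)/2$, and the lemma follows. ∎

Set $N=\kappa+\sup_{\mathbb R^n}|\Phi|$ and $X=N/\sqrt\kappa$. Since $\Phi$ is negligible at distance more than $2\Lambda$ from $\mathcal M$, Lemma 3.3 gives
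$$\frac1\kappa\int\chi_x\Phi\,dm\ge-\kappa,\qquad X^2\le C\Big(\kappa+\sup_{x\in\mathcal M}\frac1\kappa\int\chi_x\Phi\,dm\Big).\tag{9}$$

**Lemma 3.4.** *For $y\in\mathbb R^n$ and unit vectors $v_1,\dots,v_j$ with $0\le j\le2k$,*
$$|\partial_{v_1}\cdots\partial_{v_j}\Phi(y)|\preceq N,\qquad\Big|\int K_1(y-z)\prod_{l\le j}v_l\cdot(z-y)\,dm(z)\Big|\preceq N.\tag{10}$$
*Moreover, for every $x\in\mathcal M$,*
$$\int\chi_x\,dm\ge-\widetilde O(N+\delta^2a^2).\tag{11}$$

*Proof.* Lemma 3.2, applied to $\zeta\mapsto\Phi(y+\sum\zeta_lv_l)$, gives the first bound. The second follows by differentiating, at $v=0$, the identity
$$\int K_1(y-z)e^{v\cdot(z-y)}dm(z)=e^{|v|^2/2}\,\Phi(y+v).$$

For (11), let $W$ be the span of the coefficients of $g$. It is a space of normal vectors whose dimension is bounded in terms of $d$ and $k$. Write $z_W$ for the projection of $z$ onto $W$, and set
$$E(z)=e^{-|z''|^2/2}\sum_{j<k}\frac{(|z_W|^2/2)^j}{j!}\in[0,1].$$
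For $z\in P\cap B(x,R)$, (4) gives
$$1-E(z)\le\operatorname{dist}(z'',W)^2+|z''|^{2k}\preceq\delta^2a^2.$$
Since $\nu\ge0$, we obtain $\int\chi\,dm\ge\int\chi E\,dm-\widetilde O(\delta^2a^2)$.

Removing the cutoff $|z|\le R$ from $\chi E$ has a negligible effect. The function $e^{-|z'|^2/\Lambda^6}e^{-|z''|^2/2}$ is a mixture of the translates $K_1(s-z)$, $s\in T_x\mathcal M$, with Gaussian weights of total mass $\widetilde O(1)$. Also $z_W=(z-s)_W$ for such $s$. Thus (10) gives $|\int\chi E\,dm|\preceq N$. ∎

## 4 Main Results

We first prove that all stable sets have order $k$, and that stable sets exist. We then show that the order and the range of the repulsion are both optimal up to logarithms. The statements use the original unit of length.

### 4.1 Order of Approximation

**Theorem 4.1 (Order of approximation).** *There are exponents $A,C_0$, depending only on $d$ and $k$, and a number $h_0=h_0(d,k,\tau,L,\rho)>0$ with the following property. Let $n$ be arbitrary, let $\mathcal M\subset\mathbb R^n$ be admissible, and let $P$ be an $h$-$\rho$ set with $h\le h_0$. Then every stable set $Q$ of the cost (1)–(2) satisfies*
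$$d_H(Q,\mathcal M)\le r_*:=h^k\log^{A(k+4)+1}(1/h).$$
*Moreover, the numbers of points of $Q$ in any two balls of radius $r_*$ centered on $\mathcal M$ differ by a factor of at most $\log^{C_0}(1/h)$.*

*Proof.* We use the scaled units of Section 3, in which $r_*=\eta\Lambda$. The quantity to be controlled is
$$S=1+X+\sup_{\mathcal M}\big(|V|+a|\nabla V|\big).$$
The proof has five steps.

**Step 1. The potential varies slowly along $\mathcal M$ and satisfies a local energy inequality.**

Since $a^2=\delta\sqrt\kappa$, (10) gives
$$a^2\|\nabla^2V\|\preceq\delta X\le\delta S\quad\text{on }\mathbb R^n.\tag{12}$$
So $|V|\preceq S$ and $|\nabla V|\preceq S/a$ within distance $2a$ of $\mathcal M$.

Fix $x\in\mathcal M$ and $|z|\le a$. The function $s\mapsto V(x+s+g(s)+z)$ is entire and is bounded by $h^{-C}$ on the unit polydisc. On the real cube it is $\widetilde O(S)$, because $|f-g|\le C\delta a$ there. Replacing $g$ by $f$ changes it by $\widetilde O(\delta S)$. Lemma 3.2 therefore yields
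$$|V(y+z)-V(x+z)|\preceq S\,(|y-x|+\delta)\qquad(x,y\in\mathcal M,\ |z|\le a).\tag{13}$$
For $|y-x|>1/(2\Lambda)$ this is already implied by $|V|\preceq S$.

Let $p\in P$ and $y\in\mathcal M$ with $|y-p|\le\delta\Lambda$. The point $p$ is within $\delta a$ of $\mathcal M$. By the gradient bound and (13), $|(\chi V)(y)-(\chi V)(p)|\preceq\delta S$. Integrate this against $K_\delta(y-p)\,dy\,d\mu(p)$, using (5) and $\mu(B(x,2R))\preceq1$. The result is
$$\int\chi V\,d\mu=\int_{\mathcal M}\chi VD_P+\widetilde O(\delta S).$$
On the other hand, (11) gives
$$\frac1\kappa\int\chi\Phi\,dm=\int\chi V\,dm-\frac\varepsilon\kappa\int\chi\,dm\le\int\chi V\,d\nu-\int\chi V\,d\mu+\widetilde O(\delta S).$$
Using the second inequality of (6), we conclude that for every $x\in\mathcal M$,
$$\frac1\kappa\int\chi\Phi\,dm+\int\chi D_Q\,d\nu+\int_{\mathcal M}\chi VD_P\le\int\chi D_P\,d\nu+\widetilde O(\delta S).\tag{14}$$

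**Step 2. The bound $S\preceq1$ holds.**

By (6), $V\ge-D_Q-1$ everywhere. With (3) and (7), this gives
$$\int_{\mathcal M}\chi VD_P\ge c\int_{\mathcal M}\chi|V|-\widetilde O(1).$$
Hence (14), (7) and (9) imply
$$X^2\preceq1+\delta S,\qquad\int_{\mathcal M}\chi_x|V|\preceq1+\delta S.\tag{15}$$

Let $y\in\mathcal M$ and $|z|\le a$. By (12), $V(y+z)+V(y-z)\le2V(y)+\widetilde O(\delta S)$. Applying $V\ge-D_Q-1$ at the two points $y\pm z$, we get
$$|V(y+z)|\le2|V(y)|+D_Q(y+z)+D_Q(y-z)+1+\widetilde O(\delta S).$$
Average over $y\in\mathcal M\cap B(x,\ell)$, where $\delta\le\ell\le1$. By (7), (13) and (15),
$$|V(x+z)|\preceq\ell^{-d}(1+\delta S)+\ell S.$$
A central difference and (12) give the same bound for $a|\nabla V(x)|$. It holds for $X$ as well, since $X\le1+X^2$. Thus, with $C_1=C_1(d,k)$,
$$S\le\Lambda^{C_1}\big(\ell^{-d}(1+\delta S)+\ell S\big).$$
Take $\ell=\Lambda^{-C_1-1}$ and $A>C_1+d(C_1+1)$. The terms containing $S$ on the right can then be absorbed, and $S\preceq1$. In particular $N\preceq a^2/\delta$.

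**Step 3. Every point of $Q$ is within $\widetilde O(\delta\eta)$ of $\mathcal M$.**

Let $q\in Q$, and take a nearest point $x\in\mathcal M$ as the origin. Then $q=t\mathbf n$, where $\mathbf n$ is a unit normal and $0\le t\le\Lambda$. Write $z_{\mathbf n}=z\cdot\mathbf n$, and consider
$$\Psi(r)=\kappa e^{r^2/2}V(r\mathbf n)=\int K_1(z)e^{rz_{\mathbf n}}\,dm(z)+\varepsilon e^{r^2/2}.$$
Differentiating twice gives
$$e^{-r^2/2}\Psi''(r)=\int z_{\mathbf n}^2K_1(r\mathbf n-z)\,dm(z)+\varepsilon(1+r^2).$$
Put $\gamma=\mathbf n\cdot g(z')$ and split
$$z_{\mathbf n}^2=(z_{\mathbf n}-\gamma)^2+(2z_{\mathbf n}\gamma-\gamma^2).$$
Let $0\le r\le\Lambda$.

- The square has a nonnegative integral against $\nu$. By (4), its integral against $\mu$ is $\widetilde O(\delta^2a^2)$.
- The second term is a polynomial of degree at most $2k$ in $d+1$ coordinates of $z-r\mathbf n$, with coefficients $\widetilde O(b)$. By (10), its integral against $m$ is $\widetilde O(bN)=o(a^2)$.

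For large $A$, the term $\varepsilon\ge a^2/2$ dominates both. Hence
$$\Psi''(r)\ge\tfrac14a^2e^{r^2/2}\qquad(0\le r\le\Lambda).\tag{16}$$

Step 2 gives $|\Psi(0)|\preceq\kappa$ and $|\Psi'(0)|\preceq\kappa/a$, while (6) gives $\Psi(t)\le C\kappa e^{t^2/2}$. Integrating over $[t(1-\Lambda^{-2}),t]$ alone shows that
$$\int_0^t(t-r)e^{r^2/2}dr\ge c\,\Lambda^{-4}t^2e^{t^2/2}.$$
Taylor's formula now yields $a^2t^2\preceq\kappa(1+t/a)$. Since $\kappa=a^4/\delta^2$, this means
$$t\preceq a/\delta^2=\delta\eta.$$
For large $A$ we have $t\le\eta$.

Convexity of $\Psi$ also gives $V(q)\ge-\widetilde O(1+t/a)$. By (6),
$$D_Q(q)\preceq\delta^{-2}\qquad(q\in Q).\tag{17}$$

**Step 4. The density $D_Q$ is bounded below on all of $\mathcal M$.**

We return to (14). By Step 3, $\nu(B(x,2R))\preceq1$. Over distances $\eta\Lambda$ in $\mathcal M_\Lambda$, the function $\chi D_P$ changes by at most $\widetilde O(\delta)$. Thus (5) and Step 3 give
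$$(\chi D_P)(q)\le\int_{\mathcal M}K_\eta(q-y)(\chi D_P)(y)\,dy+\widetilde O(\delta)\qquad(q\in Q).$$
Summing over $q\in B(x,R)$, we obtain
$$\int\chi D_P\,d\nu\le\int_{\mathcal M}\chi D_PD_Q+\widetilde O(\delta).\tag{18}$$

Next, let $\sigma$ be a continuous function on $\mathcal M$ with $0\le\sigma\le C$. The kernel $K_\eta$ is positive definite, so the signed measure $\sqrt\chi\,(\nu-\sigma\,dy)$ has nonnegative $K_\eta$-energy. We expand this energy into three terms.

- The $\nu$–$\nu$ term is at most $\int\chi D_Q\,d\nu$, because $\sqrt{\chi(y)\chi(z)}\le(\chi(y)+\chi(z))/2$.
- The $\sigma$–$\sigma$ term is at most $(1+\delta)\int_{\mathcal M}\chi\sigma^2$, by the same inequality and (5).
- The mixed term is $-2\int_{\mathcal M}\chi\sigma D_Q+\widetilde O(\delta)$, by (7) and the Lipschitz bound for $\sqrt\chi$.

Therefore
$$\int\chi D_Q\,d\nu\ge\int_{\mathcal M}\chi(2\sigma D_Q-\sigma^2)-\widetilde O(\delta).\tag{19}$$
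Substituting (18), (19) and the first part of (9) into (14) gives
$$\int_{\mathcal M}\chi\big[(2\sigma-D_P)D_Q-\sigma^2+VD_P\big]\preceq\delta.$$

By Step 2 and (3), there is $\lambda=\Lambda^{-C}$, with $C$ independent of $A$, such that $\lambda|V|\le D_P/2$ on $\mathcal M$. Choose $\sigma=D_P-\lambda V$. Then $0\le2\sigma-D_P\le C$, so we may use $D_Q\ge D_P-V-5\delta$ from (6). Up to $O(\delta)$, the bracket is at least
$$(D_P-2\lambda V)(D_P-V)-(D_P-\lambda V)^2+VD_P=(2\lambda-\lambda^2)V^2.$$
Hence $\int_{\mathcal M}\chi_xV^2\preceq\delta$ for every $x\in\mathcal M$. Averaging (13) over $\mathcal M\cap B(x,\ell)$ with $\ell=\delta^{1/(d+2)}$ gives
$$|V(x)|\preceq\ell+(\delta/\ell^d)^{1/2}\preceq\delta^{1/(d+2)}.$$
We now fix $A$ so large that this bound tends to zero and the earlier requirements hold. By (6) and (3), $D_Q\ge c$ on $\mathcal M$.

**Step 5. Every ball of radius $r_*$ centered on $\mathcal M$ contains its share of $Q$.**

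Points farther than $\eta\Lambda$ from $x\in\mathcal M$ contribute negligibly to $D_Q(x)$. So Step 4 gives $\nu(B(x,\eta\Lambda))\ge c\eta^d$. Together with Step 3, this proves $d_H(Q,\mathcal M)\le\eta\Lambda$.

By Step 3 again, $Q\cap B(x,\eta\Lambda)$ is covered by $\widetilde O(1)$ balls of radius $2\eta$. A ball of this radius that contains a point $q\in Q$ has $\nu$-mass at most $C\eta^dD_Q(q)$. Hence (17) gives $\nu(B(x,\eta\Lambda))\preceq\delta^{-2}\eta^d$, which proves the last assertion. ∎

### 4.2 Existence and Termination

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, $G$ has a global minimizer, and Algorithm 1 stops after at most $h^{-C}$ moves. If $I_*$ is the size of a global minimizer, then the conclusions of Theorem 4.1 hold for every minimizer of (1)–(2) with $I=I_*$ prescribed and the charge $\varepsilon_0$ omitted.*

*Proof.* Starting from any point-set, delete points as long as this lowers $G$. By Lemma 3.1, the result has at most $h^{-C}$ points, all in a fixed compact set. So the infimum of $G$ is attained, and it is at least $-h^{-C}$. Each move of Algorithm 1 gains more than $\delta\kappa\ge h^C$. Finally, a minimizer among sets of size $I_*$ is a global minimizer, and hence stable. ∎

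### 4.3 Optimality of the Order

The following argument is standard; compare [1].

**Remark 4.3.** Take a maximal $h/4$-separated subset $P$ of the unit sphere with one cap of radius $h/4$ removed. Deform the sphere inside the cap by a smooth radial bump of height $ch^k$. For suitable $\tau,L,\rho$ independent of $h$, both manifolds are admissible and $P$ is a noise-free $h$-$\rho$ set for both. Their Hausdorff distance is at least $ch^k$. Every method therefore has error at least $ch^k/2$ on one of them.

### 4.4 The Range of the Repulsion

If $Q$ is much finer than $P$ and the support of the repulsion follows the spacing of $Q$, then this support is much smaller than $h$. In that regime no choice of attraction helps. The reason is that a point in a gap of one sample can have exactly the same distances to the data as a point lying off the manifold near another sample.

**Theorem 4.4 (Short-range repulsion).** *Let $\mathcal M$ be the unit sphere of $\mathbb R^{d+1}\subset\mathbb R^n$, where $n\ge d+2$, and let $h\le1$. Let $\varphi$ be any continuous function that vanishes on $[1,\infty)$; it may depend on $h$. There is an $h$-$\rho$ set $P\subset\mathcal M$, with $\rho=\rho(d)$, for which the following holds.*

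*Consider (1) with any $I$ and $\varepsilon_0$, any $\lambda_i\ge0$, and any $\psi\ge0$ that vanishes on $[h/50,\infty)$. If $d_H(Q,\mathcal M)\le h/100$, then one point of $Q$ can be moved to distance at least $h/25$ from $\mathcal M$ without increasing $G$. In particular, if minimizers exist, with $I$ prescribed or free, then one of them has Hausdorff error greater than $h/100$.*

*Proof.* Put $\ell=h/100$ and fix $e\in\mathcal M$. Let $P_0$ be a maximal $h/4$-separated subset of
$$\{p\in\mathcal M:\ |p-e|\ge h/4,\ \ p\cdot e\ge h/10\}.$$
Let $q$ minimize $U_0(y)=\sum_{p\in P_0}\varphi(|y-p|)$ over $B(e,\ell)$. Write $q=\alpha v+q^\perp$, with $\alpha>0$, $v\in\mathcal M$ and $q^\perp\perp\mathbb R^{d+1}$. Then $|\alpha-1|\le\ell$, $|q^\perp|\le\ell$ and $|v-e|\le2\ell$.

Choose a unit vector $\mathbf n\perp\mathbb R^{d+1}$, and put $y_*=\alpha'v+4\ell\,\mathbf n$, where $\alpha'>0$ is determined by $|y_*|=|q|$. The ratio $\beta=\alpha/\alpha'$ satisfies $0<\beta^2-1\le17\ell^2$.

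Every $p\in P_0$ has $|p-v|\ge23\ell$ and $p\cdot v>0$, so $0<\beta\,p\cdot v<1$. We can therefore move $p$ along its meridian toward $v$, to the point $p'\in\mathcal M$ with $p'\cdot v=\beta\,p\cdot v$. Then
$$|y_*-p'|=|q-p|,\qquad|p-p'|^2\le(\beta-1)^2+(\beta^2-1)\le(5\ell)^2.$$

Define $P=P_0\cup\{-p':p\in P_0\}$. The set $P_0$ is $h/2$-dense in the hemisphere centered at $e$, so $P$ is $h$-dense in $\mathcal M$. The separation of $P_0$ gives the density bound.

Let $U(y)=\sum_{p\in P}\varphi(|y-p|)$. The second half of $P$ is at distance more than $1$ from $B(e,\ell)$, and $P_0$ is at distance more than $1$ from $-y_*$. Hence
$$U(-y_*)=U_0(q)=\min_{B(e,\ell)}U.$$

Now suppose $d_H(Q,\mathcal M)\le\ell$. Some $q_i$ lies in $B(e,\ell)$, and we move it to $-y_*$. The attraction term does not increase. The new position is at least $4\ell$ from $\mathcal M$, and so at least $3\ell$ from all other points of $Q$. All repulsion terms involving the moved point therefore vanish, and $G$ does not increase. ∎

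## 5 Discussion and Future Directions

Second order is not a limit of reconstruction by attraction and repulsion. For data of bounded density on a closed $C^k$ manifold, a cost built from pairwise distances and a charge per point reaches the optimal error $h^k$, up to logarithms. The repulsion must for this purpose reach the scale of the data, even though the points of $Q$ are far closer together. With a much shorter range, the worst-case Hausdorff error is no better than that of the sample itself.

Theorem 4.1 is a statement about approximation power. Its cost uses Gaussian profiles in place of the $L_1$-median, its exponents are not optimized, and $Q$ has polynomially many points in $1/h$, far more than $P$. Each insertion in Algorithm 1 requires a global search over one point of $\mathbb R^n$. We have not shown that gradient descent reaches a stable set, and this is the main question left open. It would also be of interest to remove the logarithms, to admit outliers, and to treat sets whose dimension varies from place to place, as in the numerical examples of [4].
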